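# Maximal couplings are universal: equivariant models without coupling trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant models of atomic environments combine spherical tensors through Clebsch–Gordan couplings, and the usual proofs of their completeness use every coupling path. We prove that one path is enough. Maximal couplings of the first $n$ multipole moments of an $n$-atom cloud, followed by a single contraction, give complete invariants and a complete basis for proper tensors of every order. This holds at every configuration, including the symmetric ones, and pseudotensors need only one additional cross-product coupling. The result is a universal, permutation-invariant model of polynomial size. The restriction also costs no body order: on any finite data set, the maximal features of a given body order have the same linear span as all the features of that order. For arbitrary tensor inputs, we label the paths by their distance from the maximal one and determine exactly which sets of labels are universal.

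## I. Introduction

Energies, dipoles and polarizabilities transform in a prescribed way when a molecule is rotated, and many machine-learning models enforce this behavior exactly. A standard construction sums spherical harmonics over the neighbors of an atom, then combines the resulting *spherical expansions* with Clebsch–Gordan (CG) coefficients. The sum makes the model permutation invariant. The couplings account for much of the cost, because the number of paths grows quickly with angular momentum and body order.

Our starting point is the work of Domina, Bigi, Pegolo and Ceriotti [1]. Extending a theorem of Villar et al. [2], they show that an equivariant proper tensor of order $\lambda$ that depends on $n$ vectors can be written as

$$
T_\lambda=\sum_{i_1\le\dots\le i_\lambda} f_{i_1\dots i_\lambda}\,(r_{i_1}\widetilde\otimes\cdots\widetilde\otimes r_{i_\lambda})_\lambda ,\tag{1}
$$

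with scalar coefficients. Only the *maximal* coupling $(l_1,l_2)\to l_1+l_2$ appears. However, Eq. (1) runs over tuples of atoms and leaves the scalars to another model. The practical $\lambda$-MCoV model of Ref. [1] applies maximal couplings to spherical expansions instead, and is not universal. Its authors note that the usual complete construction from spherical expansions involves all compatible CG contractions.

To our knowledge, the existing completeness theorems for such models indeed proceed by generating all invariant or equivariant polynomials, possibly up to a degree bound [3–8]. Every path is then needed, since each admissible triple of orders carries its own trilinear invariant. Faster products keep all even paths [9] or reproduce all paths [5, 10], while selections of bispectrum components are aimed at generic inputs [11].

We show that the summation over neighbors, the restriction to maximal couplings, and universality are compatible, for the scalars as well as for the tensor basis. Maximal couplings cannot generate all polynomials, so we use a rigidity argument instead. Section II states the results and outlines the proofs. Section III derives a finite model and discusses its limits. Complete proofs are in the appendices.

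## II. Methods

### A. Definitions

A tensor of order $l$ is an element of $V_l$, the space of real harmonic polynomials on $\mathbb R^3$ that are homogeneous of degree $l$. An element $Q\in O(3)$ sends a proper tensor $T$ to $T\circ Q^{-1}$. A pseudotensor acquires an additional factor $\det Q$.

A *cloud* $X$ consists of $n\ge2$ vectors $r_i$ with species $z_i$, at fixed composition. Two clouds are equivalent if they differ by an element of $O(3)$ and a permutation of atoms of equal species. Equivariant functions of clouds are understood to be invariant under these permutations.

A tensor is *allowed* at an input $X$ if every symmetry of $X$ fixes it. Equivariant functions take only allowed values. We call a finite system of continuous invariants $I$ and continuous equivariant tensors $B_b$ *complete* if:

1. the invariants separate inequivalent inputs;
2. the $B_b(X)$ span the allowed tensors at every $X$.

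Every equivariant function then has the form

$$
T(X)=\sum_b F_b\big(I(X)\big)\,B_b(X),\tag{2}
$$

as one sees by choosing the coefficients orbit by orbit. If $T$ is continuous, it can be approximated uniformly on compact sets with polynomial $F_b$ (Lemma A.1), and hence with neural networks. This criterion for universality is standard [7, 12].

### B. Maximal coupling

We use the classical description of tensors as binary forms [13]. For $u\in\mathbb C^2$, set

$$
\xi(u)=\big(u_1^2-u_2^2,\ \mathrm i(u_1^2+u_2^2),\ -2u_1u_2\big),\qquad \xi\cdot\xi=0 .
$$

The map $T\mapsto T(\xi(u))$ identifies $V_l\otimes\mathbb C$ with the forms of degree $2l$ in $u$. Up to normalization, **the maximal coupling is the product of forms**, that is, a one-dimensional convolution of coefficients.

We write $r$ also for the form $r\cdot\xi(u)$, so that $r^l$ is the solid harmonic of $r$. For a list $f=(f_1,\dots,f_m)$, the maximal couplings are the monomials $f^\alpha=\prod_a f_a^{\alpha_a}$. Each $U\in U(2)$ satisfies

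$$
\xi(Uu)=\zeta R\,\xi(u),\qquad \zeta=\det U,\quad R\in SO(3).\tag{3}
$$

Let $\langle f,g\rangle=\int_{S^3}f\bar g$, the average over the unit sphere of $\mathbb C^2$. Different orders are orthogonal, and on each $V_l$ this is a positive multiple of the usual scalar product. We define the *contraction* $B_\lambda(f,g)\in V_\lambda$ by

$$
\langle B_\lambda(f,g),w\rangle=\langle f,wg\rangle\qquad\text{for all }w\in V_\lambda .\tag{4}
$$

It is the transpose of a maximal coupling and uses the same CG coefficients. In particular, $B_0(f,g)=\langle f,g\rangle$.

The remaining couplings are the transvectants

$$
[f,g]_d=\mathrm i^d\sum_{s=0}^d(-1)^s\binom ds\,(\partial_1^{d-s}\partial_2^sf)(\partial_1^s\partial_2^{d-s}g),
$$

which realize $(l_1,l_2)\to l_1+l_2-d$. They obey

$$
[f\circ U,g\circ U]_d=(\det U)^d\,[f,g]_d\circ U .\tag{5}
$$

The Jacobian $[f,g]_1$ extends the cross product and corresponds to the pseudo-maximal coupling of Ref. [1]. It is nonzero exactly when $f$ and $g$ are algebraically independent, in which case we call them *independent*.

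### C. Results

Our first result describes the information contained in the Gram matrix of the maximal couplings.

**Proposition 1.** *Let $f$ be a list of tensors of orders at most $L$, two of which are independent. Let $k=32L^3$.*

*(a) Suppose that $f'$ is a list with the same orders, and that $\langle f^\alpha,f^\beta\rangle=\langle f'^\alpha,f'^\beta\rangle$ for $|\alpha|,|\beta|\le k$. Then $f=f'\circ U$ for some $U\in U(2)$.*

*(b) Let $w\ne0$ be a tensor of order at most $L$, fixed by every $U\in U(2)$ that fixes $f$. Then $\langle f^\alpha,wf^\beta\rangle\ne0$ for some $|\alpha|,|\beta|\le k$.*

The Gram entries are the moments of the random vector $f(u)$, with $u$ uniform on $S^3$. They therefore determine the equations satisfied by $f(S^3)$. Two lists with the same equations are related by a local holomorphic change of variables that preserves the norm of $u$. A polarization argument, of the kind familiar from Calabi's rigidity theorem [14], shows that this change of variables is unitary.

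By Eq. (3), only a rotation and a phase $\zeta$ are lost. For clouds, the reality of the positions forces $\zeta=\pm1$, so the phase is at most an inversion. Consider the list $p$ of multipole moments

$$
p_{z,l}=\sum_{i:\,z_i=z}r_i^{\,l},\qquad 1\le l\le n .
$$

These are spherical expansions with one radial function for each $l$. The following is our main result.

**Proposition 2.** *Let $\lambda\ge0$ and $k\ge32(2n+\lambda)^3$, and let $|\alpha|,|\beta|\le k$. The scalars $\langle p^\alpha,p^\beta\rangle$ separate inequivalent clouds. At every cloud,*

- *the tensors $B_\lambda(p^\alpha,p^\beta)$ span the allowed proper tensors of order $\lambda$;*
- *the tensors $B_\lambda(p^\alpha,[p_a,p_b]_1\,p^\beta)$ span the allowed pseudotensors of order $\lambda$.*

*Hence Eq. (2), with these features, is universal for every order and both parities.*

No genericity is assumed. The cloud may be symmetric, planar or linear, and its points may coincide.

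One might expect to pay for the missing paths with a higher body order. The next result shows that this is not necessary. A *feature of correlation order $\nu$* is a sum, over all ordered $\nu$-tuples of atoms with repetitions, of an equivariant function of their species and positions, with values in the proper tensors of order $\lambda$. This includes the bispectrum, $\lambda$-SOAP [15], and all coupling trees of the atomic cluster expansion [3] with proper output.

Let $\rho_{zal}=\sum_{i:\,z_i=z}|r_i|^{2a}r_i^{\,l}$, with integers $a,l\ge0$. The *maximal features* are

$$
B_\lambda\big(\rho_{z_0a_0l_0},\ \rho_{z_1a_1l_1}\cdots\rho_{z_{\nu-1}a_{\nu-1}l_{\nu-1}}\big),\qquad l_0=\lambda+l_1+\dots+l_{\nu-1}.\tag{6}
$$

**Proposition 3.** *Let $\nu\ge2$, and let $\mathcal S$ be a finite set of clouds of nonzero vectors. On $\mathcal S$, every feature of correlation order $\nu$ equals a linear combination of maximal features of the same correlation order. It suffices to take $l_1+\dots+l_{\nu-1}\le N(2N+\lambda)$, where $N=|\mathcal S|\,n^\nu$.*

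The proof collects the features (6) into a generating function, which is a sum of Coulomb multipole potentials. Non-congruent tuples give potentials with different singularities, so they cannot cancel.

**Corollary 4.** *Let $\nu\ge2$. Consider a model of the form (2), with continuous $F_b$, whose scalars and tensors are continuous features of correlation order $\nu$. On any compact set of clouds of nonzero vectors, it is a uniform limit of models that use only maximal features of correlation order $\nu$.*

For instance, the bispectrum components with $l_0=l_1+l_2$ determine the whole $O(3)$ bispectrum of a finite cloud.

### D. An example

Place two atoms of species $A$ at $\pm e$, where $e=(\cos\phi,\sin\phi,0)$. Place three atoms of species $B$ on the unit circle of the same plane, at angles $0$ and $\pm2\pi/3$. All spherical expansions with $l=1$ about the origin vanish. The $\lambda$-MCoV model therefore assigns a zero dipole to this environment, although symmetry allows a nonzero one. Forward maximal couplings cannot lower the order, which is why the contraction (4) is needed.

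Here $p_{A,2}=2e^2$ and $p_{B,3}\propto x^3-3xy^2$. With $v=(\cos2\phi,-\sin2\phi,0)$, one finds

$$
B_1(p_{B,3},p_{A,2})\propto v,\qquad B_1(p_{A,2}^2,p_{B,3})\propto\cos(3\phi)\,e-\tfrac37v .
$$

These vectors span the plane unless $\sin6\phi=0$. At exactly those angles the cloud gains a vertical mirror, and $v$ spans the one allowed direction.

### E. Arbitrary tensors as inputs

For general inputs the phase in Proposition 1 is a real obstruction. If all inputs have order 2, then $\zeta=\mathrm i$ reverses their signs without changing any Gram entry. We now determine which other paths must be added.

Define the *defect* of a coupling $(l_1,l_2)\to l_3$ as

$$
d=l_1+l_2+l_3-2\max(l_1,l_2,l_3).
$$

Maximal couplings and contractions have defect zero. For a set $\mathcal D$ of nonnegative integers, a *$\mathcal D$-network* is a finite composition of three kinds of operations: linear combinations of tensors of equal order, continuous functions of scalars, and couplings with defect in $\mathcal D$. We call $\mathcal D$ *universal* if these networks approximate every continuous $SO(3)$-equivariant map uniformly on compact sets, for all input and output orders.

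**Proposition 5.** *A set $\mathcal D$ is universal if and only if it contains $0$, it contains an odd number, and its even elements have greatest common divisor $2$.*

Thus the three outermost paths, $\mathcal D=\{0,1,2\}$, are universal, and no two defects are. Targets equivariant under $O(3)$ are obtained by averaging a network over the inversion.

## III. Make it finite: a universal model of polynomial size

### A. The architecture

Proposition 2 lists exponentially many monomials. They can be combined by the generic-projection method of Dym and Gortler [16]. For a real weight vector $s$, let $P_s=(1+s\cdot p)^k$, which can be computed by repeated squaring. Extending Eq. (4) bilinearly, define

$$
I_{s,t}=\langle P_s,P_t\rangle,\qquad B_{s,t}=B_\lambda(P_s,P_t).\tag{7}
$$

For pseudotensors, replace $P_t$ in $B_{s,t}$ by $[s'\cdot p,\ t'\cdot p]_1P_t$, with two further weight vectors.

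**Proposition 6.** *(a) Let $k\ge32(2n+\lambda)^3$. For almost every choice of weights, $6n+1$ scalars and $3n+2\lambda+1$ tensors of the form (7) are a complete system.*

*(b) For all sufficiently large $k$ and almost every choice of weights, the following also holds. On each compact set of clouds with no nontrivial symmetry (permutations included), every smooth equivariant function has the exact form (2) with smooth $F_b$.*

The intermediate objects are polynomials in two variables of degree $O(nk)$. With the smallest $k$ in (a), the features therefore require a number of arithmetic operations polynomial in $n$ and $\lambda$.

### B. Limitations

The bound on $k$ is a worst-case guarantee, far too large to use literally, and we do not claim that it is sharp. We have not bounded the condition numbers or the size of the networks needed for the $F_b$. The coefficients in Proposition 3 depend on the data set and may involve high angular momenta. We report no numerical tests, and it remains to be seen how much accuracy is retained at small cutoffs.

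### C. Differences with other architectures

Matrix products [5] and vector spherical harmonic products [10] accelerate the full set of couplings. Here the other paths are removed, and the remaining product is commutative and associative, so no coupling scheme has to be chosen. For two tensors of order at most $l$, it costs $O(l\log l)$ arithmetic operations. Hordan et al. [6] obtain much lower polynomial degrees for separating clouds, but allow all paths.

There are also complete networks that avoid CG products by processing individual points, pairs or tuples [12, 17]. The model above sees the atoms only through one sum, and Proposition 5 applies to inputs that do not come from points at all.

## IV. Discussion

Ref. [1] showed that maximal couplings suffice to write a tensor in terms of individual vectors, once the scalar coefficients are given. We have shown that they still suffice after the vectors have been summed into spherical expansions, provided one final contraction is allowed, and that they supply the scalars too. For scalars and proper tensors this remains true at each body order. In this setting the other coupling paths may improve efficiency and conditioning, but they do not enlarge the class of functions that models of the form (2) can approximate.

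## References

1. M. Domina, F. Bigi, P. Pegolo, M. Ceriotti, *Representing spherical tensors with scalar-based machine-learning models*, arXiv:2505.05404.
2. S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith, *Scalars are universal*, NeurIPS (2021).
3. R. Drautz, Phys. Rev. B **99**, 014104 (2019); G. Dusson et al., arXiv:1911.03550.
4. N. Dym, H. Maron, *On the universality of rotation equivariant point cloud networks*, ICLR (2021).
5. H. Maennel, O. T. Unke, K.-R. Müller, arXiv:2409.02730.
6. S. Hordan, H. Derksen, M. Petrache, N. Dym, arXiv:2610.26612.
7. M. L. Liu, J. Kileel, arXiv:2611.24896.
8. R. Bujack et al., arXiv:2612.19075.
9. S. Luo, T. Chen, A. S. Krishnapriyan, *Enabling efficient equivariant operations in the Fourier basis via Gaunt tensor products*, ICLR (2024).
10. Y. Xie, A. Daigavane, M. Kotak, T. Smidt, arXiv:2602.21466.
11. J. Mathe, A. Myers, S. Mataigne, N. Miolane, arXiv:2605.07270.
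12. J. Cen et al., arXiv:2510.13169.
13. P. J. Olver, *Classical Invariant Theory* (Cambridge, 1999); M. Olive, B. Kolev, B. Desmorat, R. Desmorat, *Harmonic factorization and reconstruction of the elasticity tensor*, J. Elasticity **132** (2018).
14. E. Calabi, Ann. Math. **58**, 1 (1953).
15. A. Grisafi, D. M. Wilkins, G. Csányi, M. Ceriotti, Phys. Rev. Lett. **120**, 036002 (2018).
16. N. Dym, S. J. Gortler, *Low-dimensional invariant embeddings for universal geometric learning*, Found. Comput. Math. **25** (2025).
17. V. Delle Rose et al., NeurIPS (2023); N. Dym, T. Amir, G. C. Dang, C. Morris, arXiv:2611.26384.
18. J. Heintz, Theor. Comput. Sci. **24**, 239 (1983).
19. M. Giusti, G. Lecerf, B. Salvy, J. Complexity **17**, 154 (2001).
20. E. W. Hobson, *The Theory of Spherical and Ellipsoidal Harmonics* (Cambridge, 1931).
21. R. L. Graham, D. E. Knuth, O. Patashnik, *Concrete Mathematics*, 2nd ed., Ch. 5.

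## Appendices

## A. Two elementary lemmas

The first lemma is the Stone–Weierstrass theorem for modules (compare Ref. [7]).

**Lemma A.1.** *Let $I$ be a family of continuous scalar functions on a compact set $K$, and $B_b$ a family of continuous tensor functions. Suppose that a continuous $T$ agrees, on each common level set of $I$, with a finite linear combination of the $B_b$. Then $T$ is a uniform limit of finite sums (2) with polynomial $F_b$.*

*Proof.* Fix $\varepsilon>0$ and $y\in I(K)$, and take the combination associated with $y$. The set where its error is at least $\varepsilon$ has a compact image under $I$ that misses $y$. The error is thus below $\varepsilon$ over a neighborhood of $y$. Combine finitely many such approximations by a partition of unity on $I(K)$, and approximate the resulting coefficients by polynomials. ∎

**Lemma A.2.** *Let $f,f'$ be lists with the same orders and Gram entries, consisting of multiples of powers of one unit vector $e$. Suppose that two monomials $A,C$, with $\operatorname{ord}A=\operatorname{ord}C+2$, each take the same nonzero value on $f$ and $f'$. Then:*

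1. *either $f'=f$, or $f'_a=(-1)^{l_a}f_a$ for all $a$;*
2. *some $B_\lambda(f^\alpha,f^\beta)$ is a nonzero multiple of $e^\lambda$, provided that $\lambda$ is even or some nonzero $f_a$ has odd order.*

*Proof.* Equality of norms gives $f'_a=\pm f_a$. For every nonzero multiple $g$ of $e^{2s}$, we have $\langle A^s,gC^s\rangle\ne0$.

Taking $g=f_a$ shows that the sign is $+$ for each nonzero entry of even order. Taking $g=f_af_b$ shows that all nonzero entries of odd order have the same sign. For the second claim, take $g=e^\lambda$ or $g=e^\lambda f_a$. The resulting nonzero contraction is axially symmetric, so it is a multiple of $e^\lambda$. ∎

## B. Rigidity of maximal couplings

Let $M=\{(u,v)\in\mathbb C^2\times\mathbb C^2:u\cdot v=1\}$, with the bilinear dot product. This is a smooth irreducible quadric. The sphere $S^3$, embedded by $u\mapsto(u,\bar u)$, is a real form of $M$ and is Zariski dense in it.

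Write $\bar f$ for the forms with conjugated coefficients, and set

$$
\Psi(u,v)=\big(f(u),\bar f(v)\big).
$$

Let $Z$ be the Zariski closure of $\Psi(M)$, and define $\Psi',Z'$ from $f'$ in the same way. Number the entries so that $f_1,f_2$ are independent, and put $F=(f_1,f_2)$ and $F'=(f_1',f_2')$. Since $F$ is generically a local isomorphism, $\dim Z=3$.

We use two facts from Ref. [18].

- By Bézout's inequality, the closure of the image of $M$ under a polynomial map of degree at most $2L$ has degree at most $\delta=2(2L)^3$. Indeed, a generic zero-dimensional linear section pulls back to at most three equations of degree at most $2L$ on $M$.
- An irreducible affine variety of degree at most $\delta$ is the zero set of polynomials of degree at most $\delta$.

Note that $k=2\delta$.

**Lemma B.1.** *Suppose that $Z=Z'$. For $(u,v)$ outside a proper subvariety of $M$, the equation $\Psi'(u',v')=\Psi(u,v)$ has a solution in $M$. Every such solution satisfies $u'=Uu$ for some $U\in U(2)$ with $f'\circ U=f$.*

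*Proof.* Since $Z'=Z$, the map $F'$ is dominant, and its critical values lie in a curve. Let $W\subset M\times M$ be the variety defined by $\Psi(u,v)=\Psi'(u',v')$. Exclude from $M$:

- the points for which the equation has no solution;
- the points for which $F(u)$ is a critical value of $F'$, or $\bar F(v)$ is a critical value of $\bar F'$;
- the projections of those components of $W$ that do not dominate the first factor.

Each of these sets lies in a proper subvariety. For the first, this is because $\Psi'(M)$ is constructible and dense in $Z$.

Take a point of $W$ above a remaining point of $M$. Using local inverses, define $\psi=F'^{-1}\circ F$ and $\chi=\bar F'^{-1}\circ\bar F$. Near the chosen point, $W$ is contained in the graph $u'=\psi(u)$, $v'=\chi(v)$ over $M$. This graph is a complex manifold of dimension three, and $W$ has dimension at least three at the point. Hence the two agree locally, and on an open subset of $M$ we have

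$$
\psi(u)\cdot\chi(v)=1,\qquad f'(\psi(u))=f(u),\qquad \bar f'(\chi(v))=\bar f(v).
$$

Corresponding entries of $F$ and $F'$ have equal degrees, so $\psi(tu)=t\psi(u)$ for $t$ near 1. Therefore

$$
\psi(u)\cdot\chi(v)=u\cdot v
$$

on an open subset of $\mathbb C^4$. Fixing two linearly independent values of $v$ gives $C\psi(u)=Du$, with constant matrices and $D$ invertible. The right-hand side has open image, so $C$ is invertible too. Thus $\psi(u)=Uu$ for an invertible matrix $U$, and $\chi(v)=(U^{T})^{-1}v$.

It follows that $f'\circ U=f$ and, after conjugating coefficients, $f'\circ(U^\dagger)^{-1}=f$. Consequently $f'\circ(UU^\dagger)=f'$. The generic fibers of $F'$ are finite, so a generic vector has a finite orbit under the positive matrix $UU^\dagger$. This forces $UU^\dagger=1$. ∎

**Proof of Proposition 1(a).** Let $P$ be a polynomial of degree at most $\delta$. The integral $\int_{S^3}|P(\Psi)|^2$ is a linear combination of Gram entries with $|\alpha|,|\beta|\le2\delta$, so it equals the same integral for $\Psi'$. By density of $S^3$, the polynomial $P$ vanishes on $Z$ if and only if it vanishes on $Z'$. Hence $Z=Z'$, and Lemma B.1 applies. ∎

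**Proof of Proposition 1(b).** By Lemma B.1 with $f'=f$, the function $w(u)$ is constant on generic fibers of $\Psi$. In characteristic zero, this means that $w$ belongs to the field $\mathbb C(\Psi)$. We bound the degree of a rational expression for $w$ by Kronecker's method [19].

Choose algebraically independent linear combinations $y_1,y_2,y_3$ of the components of $\Psi$. Choose another one, $y_0$, that generates $\mathbb C(\Psi)$ over $K=\mathbb C(y_1,y_2,y_3)$. Form the characteristic polynomial of $y_0+\varepsilon w$ over $K$, as an element of $K[\varepsilon,t_0]$. Multiply it by the least common denominator $c$ of its coefficients, and write $t_i$ for $y_i$ when $i\ge1$. This gives a polynomial $E(\varepsilon;t_0,\dots,t_3)$ with

$$
E(\varepsilon;\,y_0+\varepsilon w,\,y_1,y_2,y_3)=0 .\tag{B.1}
$$

For all but finitely many $\varepsilon\in\mathbb C$, the element $y_0+\varepsilon w$ generates the extension, and no irreducible factor of $c$ divides $E(\varepsilon;\cdot)$. By Gauss's lemma, $E(\varepsilon;\cdot)$ is then irreducible. It is thus the equation of the closure of the image of $M$ under $(y_0+\varepsilon w,y_1,y_2,y_3)$. Hence $E$ has degree at most $\delta$ in $t$.

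Differentiating Eq. (B.1) at $\varepsilon=0$ gives

$$
w\,P_1(\Psi)=P_2(\Psi),\qquad \deg P_1,\ \deg P_2\le\delta .
$$

Here $P_1(\Psi)=\partial_{t_0}E(0;y)$ is nonzero, because $y_0$ is a simple root of its minimal polynomial. Therefore

$$
\int_{S^3}P_2(\Psi)\,\overline{w\,P_1(\Psi)}=\int_{S^3}|w\,P_1(\Psi)|^2>0 .
$$

The left-hand side is a linear combination of the numbers $\langle f^\alpha,wf^\beta\rangle$ with $|\alpha|,|\beta|\le2\delta$, so one of them is nonzero. ∎

## C. Results for point clouds

**Proof of Proposition 2.** By Newton's identities, the multipoles of species $z$ determine the polynomial $\prod_{i:z_i=z}(t-r_i\cdot\xi(u))$. By unique factorization, they determine the positions up to permutation.

In particular, all multipoles vanish only for the zero cloud, which the norms $\langle p_a,p_a\rangle$ distinguish from every other cloud. Its only nonzero allowed tensors are proper scalars, spanned by $B_0(1,1)$. We now assume $X\ne0$.

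**The phase.** Suppose that $p=p'\circ U$, with $\zeta,R$ as in Eq. (3). The same factorization gives $r_i=\zeta R^Tr'_{\sigma(i)}$ for a species-preserving permutation $\sigma$. The vectors are real and not all zero, so $\zeta=\pm1$. Thus $Q=\zeta R$ belongs to $O(3)$, maps $X$ to $X'$, and has $\det Q=\zeta$. Composing a form with $U$ corresponds to composing its harmonic polynomial with $Q$.

**Case $\dim\operatorname{span}X\ge2$.** Two non-parallel vectors $r_i$ are independent forms, and all the $r_i$ are algebraic over $\mathbb C(p)$. Hence two multipoles $p_a,p_b$ are independent. Proposition 1(a), with $L=2n+\lambda$, and the preceding paragraph show that the scalars separate $X$ from every inequivalent cloud.

Every $U$ that fixes $p$ corresponds to a symmetry $Q$ of $X$, so it fixes each allowed proper tensor $w$. By Proposition 1(b), no nonzero allowed $w$ is orthogonal to all the $B_\lambda(p^\alpha,p^\beta)$. These tensors are themselves allowed, so they span the allowed space.

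If $w\ne0$ is an allowed pseudotensor, then $w\circ U=\zeta w$. By Eq. (5), the nonzero form $J=[p_a,p_b]_1$ also satisfies $J\circ U=\zeta J$. Thus $wJ$ is nonzero, is fixed by every such $U$, and has order at most $L$. Proposition 1(b), applied to $wJ$, proves the pseudotensor statement.

**Case $\dim\operatorname{span}X=1$.** By the previous case, a cloud $X'$ with the same scalars also spans a line. Rotate both clouds onto an axis $e$. For some species, $p_{z,2}=(\sum_{i:z_i=z}|r_i|^2)\,e^2$ is nonzero. It takes the same value on both clouds, since the norms agree and the coefficients are nonnegative.

Apply Lemma A.2 with $A=p_{z,2}$ and $C=1$. Its proof uses only monomials of degree at most $n+\lambda\le k$. We obtain $X'=\pm X$ up to permutation.

Allowed proper tensors are multiples of $e^\lambda$. Lemma A.2 produces this tensor unless $\lambda$ is odd and all odd multipoles vanish. In that case $X=-X$ up to permutation, and only zero is allowed. Finally, the rotations about $e$ and the mirrors containing $e$ exclude every nonzero pseudotensor. ∎

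## D. Results at fixed correlation order

**Proof of Proposition 3.** By duality, it suffices to show the following. If a functional $C\mapsto\sum_{X\in\mathcal S}\langle C(X),w_X\rangle$ annihilates the maximal features in the stated range, then it annihilates all features of correlation order $\nu$.

**Reduction to congruence classes.** Expand the features as sums over tuples. Polynomial interpolation in the squared radii, through the indices $a_i$, isolates the tuples with a prescribed list of species and radii. Fix such a list.

Group these tuples, from all the clouds, into $O(3)$-congruence classes $\tau$, and choose for each class a representative with unit directions $(e_0,\dots,e_{\nu-1})$. Move each tuple to its representative and transform its $w_X$ accordingly. Add the transformed tensors and average over the stabilizer of the representative. Call the result $w_\tau$. For any equivariant kernel $c$, these tuples contribute $\sum_\tau\langle c(\tau),w_\tau\rangle$ to the functional. It therefore suffices to prove that every $w_\tau$ vanishes.

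Put $y_\tau(t)=\sum_{i\ge1}t_ie_i$. By the hypothesis and the multinomial theorem,

$$
\sum_\tau\big\langle e_0^{\,l+\lambda},\ w_\tau\,y_\tau(t)^l\big\rangle=0,\qquad 0\le l\le l_*:=N(2N+\lambda),\tag{D.1}
$$

where the directions depend on $\tau$.

**The generating function.** Let $P$ be a real homogeneous polynomial of degree $m$ with harmonic part $P_0$. Since $\xi\cdot\xi=0$, the two define the same form. By Schur's lemma, $\langle e^m,P\rangle=\kappa_mP_0(e)$ with $\kappa_m\ne0$. Hobson's formula [20] states that

$$
P(\nabla)\,|x|^{-1}=(-1)^m(2m-1)!!\;P_0(x)\,|x|^{-2m-1}.
$$

Applying it to $w(x)(y\cdot x)^l$ and to $w$ gives, for a unit vector $e$,

$$
\langle e^{l+\lambda},wy^l\rangle=c_{l\lambda}\,(y\cdot\nabla)^l\Big[w(x)\,|x|^{-2\lambda-1}\Big]_{x=e},\qquad c_{l\lambda}\ne0 .
$$

Thus Eq. (D.1) says that the Taylor series at $t=0$ of

$$
G(t)=\sum_\tau w_\tau\big(e_0+y_\tau(t)\big)\,q_\tau(t)^{-\lambda-1/2},\qquad q_\tau(t)=|e_0+y_\tau(t)|^2,
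$$

vanishes through degree $l_*$.

The classical Wronskian estimate now shows that $G=0$. Suppose that $G$ is nonzero on some line through $t=0$, and choose $m\le N$ of its terms that form a basis for their span on that line. Their Wronskian is $\prod q_\tau^{-\lambda+1/2-m}$ times a nonzero polynomial of degree at most $m(\lambda+2m-2)$. Since $q_\tau(0)=1$, this degree bounds its order of vanishing at 0. Exchanging one basis function for $G$ shows that the order is at least $l_*+2-m$, a contradiction.

**Separation of the terms.** The polynomial $q_\tau$ determines the Gram matrix of the directions, so different classes have different $q_\tau$. If the tuple is not collinear, the homogenization of $q_\tau$ is positive semidefinite of rank at least two, so $q_\tau$ is irreducible over $\mathbb R$. These polynomials are pairwise non-proportional, because $q_\tau(0)=1$. By Kummer theory, their square roots and 1 are linearly independent over $\mathbb R(t)$.

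A collinear tuple contributes the rational term $w_\tau(e_0)\,(1\pm t_1\pm\dots\pm t_{\nu-1})^{-\lambda-1}$, and different classes have different poles. Hence each term of $G$ vanishes separately. By homogeneity, $w_\tau$ vanishes on the span of its tuple. There are three cases.

- If the span is $\mathbb R^3$, then $w_\tau=0$.
- If it is a plane, $w_\tau$ is even under reflection in that plane, so its normal derivative vanishes there too. Expanding Laplace's equation in powers of the normal coordinate gives $w_\tau=0$.
- If it is a line, $w_\tau$ is a multiple of the zonal harmonic, which is nonzero at $e_0$. Again $w_\tau=0$. ∎

**Proof of Corollary 4.** By Proposition 3, applied to pairs of clouds, every scalar feature of correlation order $\nu$ is constant on each level set of the maximal scalars. These features include all power sums of the products $r_i\cdot r_j$, so a level set contains only finitely many equivalence classes.

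Apply Proposition 3 to representatives of these classes and use equivariance. On the level set, the given model is then a constant linear combination of maximal tensor features. Lemma A.1 concludes the proof. ∎

## E. Universal sets of coupling paths

We use Dixon's identity [21] in the following form. For $d=2c$ and integers $a,b\ge c$, with falling factorials,

$$
\sum_{s=0}^{d}(-1)^s\binom ds(a)_s(a)_{d-s}(b)_s(b)_{d-s}=(-1)^c\,\frac{d!}{c!}\,(a)_c(b)_c(a+b-c)_c\ne0 .\tag{E.1}
$$

Consequently $[u_1^au_2^b,u_1^au_2^b]_d$ is a nonzero multiple of $u_1^{2a-d}u_2^{2b-d}$.

**Lemma E.1.** *(i) Let $f\ne0$ be a tensor of order $l\ge1$, and let $d>0$ be even. Then $h=[f^d,f^d]_d$ is nonzero. It is independent of $f$ unless $f$ is a multiple of $e^l$ for some vector $e$.*

*(ii) If $f,g$ are independent and $d\ge1$, then $[f^N,g^N]_d\ne0$ for some $N$ with $d\le N\le3d$.*

*Proof.* (i) The roots of the form of a real tensor come in antipodal pairs of equal multiplicity. Take a root of multiplicity $\mu$, so that $1\le\mu\le l$, and rotate it to $u_1=0$. Apply Eq. (E.1) to the term of $f^d$ with the lowest power of $u_1$. This shows that $h$ is nonzero, with a root of multiplicity exactly $d(2\mu-1)$ at that point.

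The order of $h$ is $d(2l-1)$. If $[f,h]_1=0$, Euler's identity shows that $h^l/f^{d(2l-1)}$ is constant. Then $l(2\mu-1)=\mu(2l-1)$, so $\mu=l$. Thus $f$ has a single antipodal pair of roots and is a multiple of $e^l$.

(ii) For $N\ge d$, we have $[f^N,g^N]_d=(fg)^{N-d}P(N)$, where $P$ is a polynomial in $N$ of degree $2d$ with leading coefficient $([f,g]_1)^d\ne0$. It cannot vanish at $2d+1$ values of $N$. ∎

**Proof of Proposition 5: sufficiency.** We may assume that $\mathcal D$ is finite. Extend the input list $f$ in two steps.

1. For each input of positive order and each even $d>0$ in $\mathcal D$, add $h_{a,d}=[f_a^d,f_a^d]_d$.
2. For each pair $g,h$ of entries of positive order obtained so far, and each odd $d\in\mathcal D$, add $[g^N,h^N]_d$ for $d\le N\le3d$.

In each of these couplings both factors have order at least $d$, so the defect is $d$. Call the extended list $\hat f$. We show that its Gram entries and contractions, up to a sufficiently large fixed degree, are complete for $SO(3)$. They and Eq. (2) involve only defect zero, so Lemma A.1 then gives universality.

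Let $\hat f,\hat f'$ have equal Gram entries. Suppose first that two of the $f_a,h_{a,d}$ are independent. Proposition 1(a) gives $\hat f=\hat f'\circ U$. By Lemma E.1, for each positive $d\in\mathcal D$ the list has a nonzero entry obtained by applying $[\cdot,\cdot]_d$ to powers of other entries. Equation (5) then gives $(\det U)^d=1$. Since $\gcd\mathcal D=1$, we have $\det U=1$, so $U$ is a rotation. The same argument applies to each $U$ that fixes $\hat f$, and Proposition 1(b) gives the spanning property.

Suppose instead that neither list has such a pair. If all inputs of positive order vanish, both properties are immediate. Otherwise, Lemma E.1(i) shows that each input is a multiple of a power of a vector. Dependent forms of positive order have the same roots, so each list has a common axis. Rotate both axes to $e$.

Choose a nonzero input $f_a$ of positive order, and integers $m_d$ with $\sum m_dd=2$, where $d$ runs over the positive even elements of $\mathcal D$. Write

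$$
\prod_d\big(f_a^{2d}/h_{a,d}\big)^{m_d}=A/C
$$

as a ratio of monomials. Their orders differ by 2. Both are nonzero and unchanged when $f_a$ changes sign, so they agree on the two lists.

Lemma A.2 now applies. Its two alternatives differ by a half-turn that reverses $e$, which proves separation. It also produces $e^\lambda$, unless $\lambda$ is odd and all inputs of odd order vanish. In that case the half-turn is a symmetry, and only the zero output is allowed.

**Necessity.** If $0\notin\mathcal D$, take one vector $r$ as input. The only coupling that leaves the orders $\{0,1\}$ is $(1,1)\to2$, which has defect zero. The target $r^2$ therefore cannot be approximated.

If $\mathcal D$ has no odd element, every network commutes with multiplication by $(-1)^l$ in order $l$. The cross product of two vectors does not.

If the even elements do not have greatest common divisor 2, some $l\ge3$ divides all of them. At the input $e^l$, every feature is axially symmetric. A coupling of two such tensors vanishes when its defect is odd, as one sees from the half-turn that reverses $e$. By induction, every nonzero feature has order divisible by $l$, so every output of order 2 vanishes. However, the order-2 target $[f,f]_{2l-2}$ is nonzero at $f=e^l$, by Eq. (E.1). ∎

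## F. On the finite model

We use the dimension count of Ref. [16]. Let $\Sigma$ be a semialgebraic set of dimension at most $D$, and let $H(\sigma,\theta)$ be a polynomial with $H(\sigma,\cdot)\not\equiv0$ for each $\sigma\in\Sigma$. Then, for almost every $(\theta_0,\dots,\theta_D)$, no $\sigma$ satisfies all the equations $H(\sigma,\theta_i)=0$. Indeed, the set of solutions $(\sigma,\theta_0,\dots,\theta_D)$ has dimension at most $D+(D+1)(\dim\theta-1)$, which is less than $(D+1)\dim\theta$.

**Proof of Proposition 6(a).** As polynomials in the weights, the features (7) have as coefficients nonzero multiples of the features of Proposition 2. Apply the dimension count twice:

- to inequivalent pairs $(X,X')$, with $H=I_{s,t}(X)-I_{s,t}(X')$ and $D=6n$;
- to pairs $(X,w)$ with $w$ allowed at $X$ and of unit norm, with $H=\langle B_{s,t}(X),w\rangle$ and $D=3n+2\lambda$.

Both sets are semialgebraic by the Tarski–Seidenberg theorem. ∎

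**Proof of Proposition 6(b).** A cloud $X$ without symmetry spans $\mathbb R^3$, and its atoms of equal species are distinct. By Appendix C, any $U$ that fixes $p$ acts trivially on all tensors. We first show that a displacement $\dot X$ that leaves every Gram entry stationary is an infinitesimal rotation.

The ideal of relations among the multipoles of $X$ is generated by real polynomials $P$ that are homogeneous with respect to tensor order. Let $\dot P$ be the derivative of $P(p)$ along $\dot X$. Differentiating $\langle p^\alpha,P(p)\,p^\beta\rangle$ gives $\langle p^\alpha,\dot P\,p^\beta\rangle=0$ for all $\alpha,\beta$. By Proposition 1(b), with $L$ large enough, $\dot P=0$. Hence, for generic $u$, the vector $\dot p(u)$ is tangent to the surface $p(\mathbb C^2)$ and lies in the image of the differential of $p$ at $u$.

The power-sum map is an immersion wherever coordinates of equal species are distinct. Therefore

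$$
\dot r_i\cdot\xi=r_i\cdot\eta\quad\text{for all }i,
$$

where $\eta$ is tangent to the null cone at $\xi$, that is, $\xi\cdot\eta=0$. Three linearly independent $r_i$ show that $\eta=A\xi$ for a fixed real matrix $A$. Thus $\dot r_i=A^Tr_i$, and $\xi\cdot A\xi=0$ on the cone. It follows that $A$ is antisymmetric plus a multiple of the identity. The multiple is zero, because the norm of a nonzero multipole is stationary.

The stationarity conditions are polynomial equations in $(X,\dot X)$. By Hilbert's basis theorem, those with $|\alpha|,|\beta|\le k$ imply all the others once $k$ is large. Apply the dimension count, with $D=6n$ and $H$ the derivative of $I_{s,t}$ along $\dot X$, to the pairs with $X$ free of symmetry and $\dot X$ not an infinitesimal rotation.

Together with (a), this shows that the $6n+1$ scalars define an injective immersion of the manifold of equivalence classes of clouds without symmetry. It is an embedding on a neighborhood of each compact set. The least-norm coefficients of a smooth target in the spanning family $B_b$ are smooth invariants. On the compact set, they are therefore restrictions of smooth functions $F_b$ on $\mathbb R^{6n+1}$. ∎
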